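# A quasi-polynomial modulus-based method for sign-nonsingular weighted horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Modulus-based methods; Sign-nonsingular matrices; Pfaffian graphs; Computational complexity

## Abstract

We consider weighted horizontal linear complementarity problems (WHLCPs) of order $n$ whose matrices $A,B$ have the column $\mathcal W$-property because of the signs of their entries alone. For rational data, with any known term and any non-negative weights, we prove that the solution can be computed to accuracy $\varepsilon$ in deterministic time $(nL)^{O(\log n)}$. Here $L$ is the bit length of the data plus $\log(1/\varepsilon)$. The time is polynomial if the bipartite graph of each fully indecomposable block of $|A|+|B|$ is planar or a brace. For zero weights, the solution is computed exactly. No starting iterate, diagonal dominance, or bound on the handicap is needed. These results follow from a theorem on nonlinear systems whose slopes have a fixed sign-nonsingular pattern and are bounded away from zero and infinity. The running time depends only on the logarithms of these bounds. As a further consequence, approximate fixed points of Lipschitz networks without positive feedback cycles can be found in quasi-polynomial time.

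## 1. Introduction

### 1.1. Formulation of the problem

Given $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and weights $w\ge0$, the weighted horizontal linear complementarity problem (WHLCP) asks for $\xi,\eta\in\mathbb R^n$ with

$$A\xi-B\eta=q,\qquad \xi\ge0,\qquad \eta\ge0,\qquad \xi_i\eta_i=w_i,\quad i=1,\dots,n. \tag{1}$$

The case $B=I$ is the weighted linear complementarity problem (WLCP). If also $w=0$, we obtain the linear complementarity problem (LCP).

Weighted problems were introduced by Potra [1]. Problem (1) has a unique solution when $\{A,B\}$ has the column $\mathcal W$-property [2]. Mezzadri [3] rewrote (1) as a modulus-based system of order $n$. He proved local convergence of a Newton method under the column $\mathcal W$-property, and of splitting methods under conditions on comparison matrices. This leaves open how much work is needed when no good starting iterate is available.

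In full generality, that question contains the P-matrix LCP, for which no polynomial algorithm is known. Interior-point methods are polynomial in the input size and in the handicap of the matrix [4,5], but the handicap can be exponentially large [6]. Recent work replaces it by its best value under diagonal scalings [7] or by its square root [8]. Polynomial bounds without the handicap are known for special classes, such as matrices with a known $n$-step vector [9] and Hessenberg P-matrices [10]. For nonlinear equations, there has been rapid progress on maps that are contractions in an $\ell_p$ norm [12–15].

### 1.2. Aim and novelty

A comparison matrix keeps the magnitudes of the entries and discards their signs. We study the opposite situation, in which the signs guarantee the column $\mathcal W$-property and the magnitudes are arbitrary. The handicap can then be exponential under every scaling (Example 1). The closest earlier work we know is Kakimura's [16], on LCPs for which the signs of the data determine the signs of the solution. In our class, the signs of the data only guarantee that the solution is unique.

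We prove that every such WHLCP with rational data can be solved in quasi-polynomial time (Theorem 4). The time is polynomial when the fully indecomposable blocks are planar or braces. We are not aware of an earlier quasi-polynomial bound for this class, even for $B=I$ and $w=0$.

The weights make the modulus-based system nonlinear within each orthant, so we develop a method that does not use piecewise linearity. It applies to any map whose slopes have a fixed sign-nonsingular pattern and known upper and lower bounds, and it accesses the map only through approximate values (Theorem 3).

Section 2 gives the reformulation. In Section 3, we show that sign-nonsingularity of a planar pattern or a brace is certified by a quadratic identity whose summands have bounded treewidth. In Section 4, we turn any such identity into a polynomial algorithm. Section 5 reduces general patterns to braces.

Several ingredients are borrowed. We use Kasteleyn's signs [17], the structure theorem of Robertson, Seymour and Thomas [18] and McCuaig [19], and tight cuts [20]. Counting sign changes in a plane graph goes back to Cauchy; see [21] for a modern use. The update is the multiplicative weights rule [22]. Queries at points where either answer gives progress appear in [12], and low-degree liftings of fixed-point problems appear in [13]. The new parts are the certificate for braces and its conversion into a method for nonlinear equations.

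### 1.3. Definitions and notation

We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm.

**Definition 1.** A *column representative* of $\{A,B\}$ is a matrix whose $j$-th column is the $j$-th column of $A$ or of $B$, for each $j$. The pair has the *column $\mathcal W$-property* if the determinants of its representatives are nonzero and share one sign [23]. It has the *qualitative column $\mathcal W$-property* if this remains true whenever the entries of $A$ and $B$ are multiplied by arbitrary positive numbers.

A *pattern* is a matrix $S\in\{0,\pm1\}^{n\times n}$. Its bipartite graph joins row $i$ to column $j$ when $s_{ij}\ne0$, and $N(\cdot)$ denotes neighborhoods in this graph. The nonzero terms of $\det S$ correspond to perfect matchings. The pattern is *sign-nonsingular* (SNS) if it has a nonzero term and all such terms have the same sign. Equivalently, every matrix with these signs is nonsingular.

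We use the following standard facts [18,24].

- A vertex set is *central* if both it and its complement have perfect matchings. Central sets of an SNS pattern induce SNS patterns.
- A pattern is *fully indecomposable* if its graph is connected and every edge lies in a perfect matching. If its diagonal is nonzero, this means that the digraph with arcs $i\to j$ for $s_{ij}\neq0$ is strongly connected. For $n\ge2$, the bipartite graph is then 2-connected and $|N(I)|>|I|$ for every nonempty proper set $I$ of rows.
- A pattern with a perfect matching can be permuted, in polynomial time, to block lower triangular form with fully indecomposable diagonal blocks. We call these its *blocks*.
- A fully indecomposable graph is a *brace* if $|N(I)|\ge|I|+2$ for every set of rows with $1\le|I|\le n-2$. Equivalently, any two disjoint edges lie in a common perfect matching.

**Definition 2.** Let $S$ be SNS and let $\lambda\ge2$ be an integer. A map $F:\mathbb R^n\to\mathbb R^n$ belongs to $\mathcal F(S,\lambda)$ if every difference quotient $\Delta$ of $F_i$ with respect to $x_j$ satisfies

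- $|\Delta|\le\lambda$, and $\Delta=0$ if $s_{ij}=0$;
- $s_{ij}\Delta\ge1/\lambda$ if the edge $ij$ lies in a perfect matching.

The map is given by an oracle which returns $F(x)$, for rational $x$, within a requested tolerance. Running times count bit operations and oracle calls.

## 2. The modulus-based formulation as a sign-nonsingular system

**Lemma 1.** *Let $F\in\mathcal F(S,\lambda)$ and $\Lambda=(n\lambda)^{2n}$. Then $F$ is bijective and*

$$\Lambda^{-1}\|x-y\|\le\|F(x)-F(y)\|\le n\lambda\|x-y\|. \tag{2}$$

**Proof.** Changing one coordinate at a time gives $F(x)-F(y)=J(x-y)$, where the entries of the *secant matrix* $J$ obey the bounds of Definition 2. If $x_j=y_j$, we take the $j$-th column of $S$ as that of $J$. The nonzero terms of $\det J$ share one sign, so $|\det J|\ge\lambda^{-n}$. Cramer's rule gives $\|J^{-1}\|\le n!\,\lambda^{2n-1}\le\Lambda$, and (2) follows. The image of $F$ is closed by (2) and open by invariance of domain. $\square$

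Put $m(x)_i=\sqrt{x_i^2+w_i}$. The standard substitution $\xi=m(x)+x$, $\eta=m(x)-x$ maps $\mathbb R^n$ bijectively onto the non-negative pairs with $\xi_i\eta_i=w_i$. For $0\le\delta<1$, define

$$F^\delta(x)=(A+B)x+(1-\delta)(A-B)m(x)-q. \tag{3}$$

Then (1) is equivalent to $F^0(x)=0$.

**Remark 1.** Let $\hat x$ be the variable of [3], with unit parameter matrices. Then $x_i=\hat x_i-w_i/(4\hat x_i)$ if $w_i>0$, and $x_i=\hat x_i$ otherwise. Thus the multiple solutions described in [3] all correspond to the single zero of $F^0$.

**Lemma 2.** *Let $\{A,B\}$ have the qualitative column $\mathcal W$-property. Suppose that $A,B,q$ are integral and that the integer $U\ge1$ bounds all entries of $|A|,|B|,|q|,w$. Set $H=(nU)^n$. Let $s_{ij}$ be the sign of $a_{ij}$ if $a_{ij}\ne0$, and the sign of $b_{ij}$ otherwise. Then, for $0<\delta<1$,*

(I) *$S$ is SNS and $F^\delta\in\mathcal F(S,\lambda)$ for $\lambda\ge\max\{2U,1/\delta\}$;*

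(II) *the zeros $x^\delta$ of $F^\delta$ and $x^0$ of $F^0$ satisfy $\|x^\delta-x^0\|\le8\delta n^2U^3H^2$.*

**Proof.** Each representative is nonsingular for all magnitudes, and their determinants share one sign. Hence all nonzero terms of all representatives share one sign. Every nonzero term of $\det S$ has the sign of such a term, so $S$ is SNS.

If $ij$ lies in a perfect matching, then $a_{ij}b_{ij}\ge0$. Otherwise, changing the choice of column $j$ would reverse the sign of a term. The difference quotients of $F_i^\delta$ have the form $a_{ij}(1+d)+b_{ij}(1-d)$ with $|d|\le1-\delta$. This proves (I).

For every $\delta\in[0,1)$, the map $F^\delta$ has secant matrices $J=A(I+D)+B(I-D)$, with $D$ diagonal and $|D|\le I$. Expanding by columns, $2^{-n}\det J$ is a convex combination of representative determinants. These are nonzero integers of one sign, so $|\det J|\ge2^n$ and $\|J^{-1}\|\le H$.

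It follows that $\|x^0\|\le H\|F^0(0)\|\le3nU^2H$ and $\|m(x^0)\|\le4nU^2H$. Since $F^\delta(x^0)=-\delta(A-B)m(x^0)$, another application of $\|J^{-1}\|\le H$ gives (II). $\square$

**Example 1.** Let $n\ge3$ be odd, $B=I$, and $(Ax)_i=x_i+ax_{i+1}$, with cyclic indices and $a>0$. All nonzero terms of all representatives are positive.

The handicap is the least $\kappa\ge0$ such that, for every $x$, the sum of the products $x_i(Ax)_i$ is non-negative after the positive ones are multiplied by $1+4\kappa$. Up to a change of variables, positive row and column scalings multiply these products by constants $d_i>0$. Choose $i$ with $d_i\ge d_{i+1}$, and take $x_i=-a/2$, $x_{i+1}=1$, with all other components zero. The nonzero products are $-d_ia^2/4$ and $d_{i+1}$. Hence $1+4\kappa\ge a^2/4$ under every scaling, which is exponential in the bit length of $a$.

**Example 2.** Take a rectangular chessboard with an even number of squares. Index rows by white squares and columns by black squares. Give horizontal neighbors the sign $+1$, and vertical neighbors in the $c$-th file the sign $(-1)^c$. This planar pattern is SNS [17]. Any two matrices with this pattern have the qualitative column $\mathcal W$-property.

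## 3. Index certificates

For $\sigma\in\{\pm1\}^n$, call row $i$ *unisigned* if the numbers $s_{ij}\sigma_j$, $j\in N(i)$, are all equal. Let $u_i(\sigma)$ be $1$ in this case and $0$ otherwise. If $S$ is SNS, some row is always unisigned, since otherwise suitable magnitudes would make $\sigma$ a null vector. We need a structured proof of this fact.

A polynomial $c_0+\sum_{j<k}c_{jk}\sigma_j\sigma_k$ is *thin* if its coefficients are multiples of $1/4$ and the graph of the pairs with $c_{jk}\ne0$ has treewidth at most $6$.

**Definition 3.** An *index certificate* consists of a thin polynomial $Q_i$ for each row and a finite family of thin polynomials $P_f$ such that, for all sign vectors,

$$Q_i\le u_i,\qquad P_f\le0,\qquad \sum_iQ_i+\sum_fP_f=1. \tag{4}$$

Its *size* is the least integer $K$ that bounds both the number of polynomials and the sum of the absolute coefficients of each.

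Changing the signs of rows and columns is called *switching*. It preserves certificates, up to sign changes of the variables.

**Lemma 3.** *If $S$ is fully indecomposable and $i_0$ is any row, there is $\tau\in\{\pm1\}^n$ with $u_i(\tau)=0$ for all $i\ne i_0$.*

**Proof.** Permute the columns so that the diagonal is nonzero. For $i\ne i_0$, let $i'$ follow $i$ on a shortest directed path to $i_0$. Set $\tau_{i_0}=1$ and, in order of increasing distance, $\tau_i=-s_{ii}s_{ii'}\tau_{i'}$. $\square$

**Lemma 4.** *A fully indecomposable pattern $S'$ with an index certificate is SNS. Every SNS pattern $S$ with the same graph is obtained from $S'$ by a switching, which can be found in polynomial time.*

**Proof.** Suppose that a matrix with pattern $S'$ has a null vector $v\ne0$. Choose a row $i_0$ adjacent to the support of $v$, and take $\tau$ from Lemma 3. Set $\sigma_j=\operatorname{sign}v_j$ if $v_j\ne0$, and $\sigma_j=\tau_j$ otherwise. Rows adjacent to the support are not unisigned, because $v$ is a null vector. The other rows are not unisigned by the choice of $\tau$. This contradicts (4).

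For the second claim, permute columns and switch rows so that both diagonals are positive. In both patterns, a directed cycle of length $k$ has product $(-1)^{k-1}$. Thus the numbers $s_{ij}s'_{ij}$ have product $1$ along every closed directed walk. Let $d_j$ be their product along a directed path from $1$ to $j$. By strong connectivity, $d_j$ is well defined and $s_{ij}s'_{ij}=d_id_j$. $\square$

Suppose that two bipartite graphs $G_1,G_2$ intersect exactly in a 4-cycle $Z$, and that each has a vertex outside $Z$. A *4-sum* is obtained from $G_1\cup G_2$ by deleting any subset of the edges of $Z$. We use the following result.

**Structure theorem** ([18, 1.1, 1.3 and Section 9]; see also [19]). *If the graph of an SNS pattern is a brace, then it is either the Heawood graph (the incidence graph of the Fano plane) or is obtained from planar braces by repeated 4-sums. Such a decomposition can be found in polynomial time.*

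**Theorem 1.** *Let $S$ be SNS and fully indecomposable. If its graph is planar or a brace, an index certificate of size $n^{O(1)}$ can be computed in polynomial time.*

**Proof.** For $n=1$, take $Q_1=1$. For $n\ge2$, by Lemma 4 it suffices to construct a certificate for some signing of the graph.

*Planar graphs.* Fix an embedding, and let $E$ be the number of edges. There are $E-2n+2$ faces. Each face $f$ is bounded by a cycle, of length $2k_f$ say, and $\sum_fk_f=E$.

Choose edge signs with product $(-1)^{k_f+1}$ on every face. To do so, fix the signs outside a spanning tree of the dual graph and determine the rest from the leaves inward. The last face is automatically correct, because the prescribed products multiply to $1$.

A *corner* is a path $j,i,j'$ on the boundary of a face whose middle vertex is a row. Let

$$\chi=\tfrac12\,(1-s_{ij}s_{ij'}\sigma_j\sigma_{j'})\in\{0,1\}$$

indicate a sign change at this corner. Define

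$$Q_i=1-\tfrac12\sum_{\text{corners at }i}\chi,\qquad P_f=\tfrac12\Big(\sum_{\text{corners of }f}\chi-k_f+1\Big).$$

The number of changes around a row is even, and it is zero exactly when the row is unisigned. Hence $Q_i\le u_i$. A face has $k_f$ corners, and its number of changes has the parity of $k_f+1$. Hence $P_f\le0$. In the sum of all the polynomials the corners cancel, leaving

$$n-\tfrac12\sum_f(k_f-1)=n-\tfrac12(2n-2)=1.$$

The graph of each polynomial is contained in a cycle, so all of them are thin.

*The Heawood graph.* Use the signs of $S$. Each row has three entries, so $u_i=\frac14\big(1+\sum_{j<k}s_{ij}s_{ik}\sigma_j\sigma_k\big)$. Take $Q_i=u_i$ and the single polynomial $P=1-\sum_iu_i\le0$. There are seven variables, so these polynomials are thin.

*Other braces.* We prove by induction that every connected graph built from planar braces by 4-sums has a signing and a certificate with two further properties:

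(a) every 4-cycle has sign product $-1$;

(b) for each row $i$, some graph $\Gamma_i$ on the columns, of treewidth at most $2$, contains the graph of $Q_i$ and every pair of columns lying on a 4-cycle with $i$.

Property (a) excludes $K_{2,3}$, since the sign products of its three 4-cycles multiply to $+1$.

For a planar brace, take the signing above, which is SNS by Lemma 4. Two opposite edges of a 4-cycle extend to a perfect matching. Exchanging them for the other two edges gives a determinant term of the same sign, which proves (a).

Let $\Gamma_i$ join two neighbors of $i$ if they are consecutive around $i$ or have another common neighbor. Suppose that $j,k,j',k'$ occur in this cyclic order around $i$, that $i'\ne i$ is adjacent to $j,j'$, and that $i''\ne i$ is adjacent to $k,k'$. Then $i'\ne i''$, as there is no $K_{2,3}$. The cycle $i,j,i',j'$ separates $k$ from $k'$, yet the path $k,i'',k'$ avoids it. This is impossible. Hence $\Gamma_i$ is outerplanar, which proves (b).

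Now let $G_1,G_2$ satisfy the claim and meet in a 4-cycle $Z$ with rows $i,i'$ and columns $j,j'$. By (a), we can switch $G_2$ so that the signs agree on $Z$. We use superscripts to indicate the graph to which a quantity refers. By (a) again, $u_i^Z+u_{i'}^Z=1$. On $G_1\cup G_2$, set

$$Q_i=Q_i^1+Q_i^2-u_i^Z,\qquad Q_{i'}=Q_{i'}^1+Q_{i'}^2-u_{i'}^Z,$$

and keep all the other polynomials. Their total is $1+1-1=1$.

We have $Q_i\le u_i^1+u_i^2-u_i^Z$. If $u_i^Z=0$, the right side is zero. If $u_i^Z=1$, it is at most $u_i^1u_i^2=u_i$. Thus $Q_i\le u_i$. The graphs $\Gamma_i^1,\Gamma_i^2$ meet exactly in the edge $jj'$, so their union has treewidth at most $2$. The same arguments apply to $i'$.

Every 4-cycle of the union lies in $G_1$ or in $G_2$. Indeed, any other 4-cycle would have one vertex in $G_1-Z$, one in $G_2-Z$, and two opposite vertices of $Z$. The last two would have three common neighbors in $G_1$, giving a $K_{2,3}$. Hence (a) and (b) hold for the union.

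Deleting edges creates no 4-cycle and can only increase the $u_i$, so the claim holds for the 4-sum. There are at most $n$ planar pieces, and therefore the size is polynomial. $\square$

## 4. A solution method based on index certificates

In this section, $S$ is SNS and fully indecomposable, and a certificate of size $K$ is given. Let $F\in\mathcal F(S,\lambda)$ have the zero $x^*$. Let $b\ge\max\{1,\|F(0)\|\}$ be an integer and let $\varepsilon\in(0,1)$ be a power of $2$, with $\lambda,b,1/\varepsilon\le2^L$. Put

$$R=\Lambda b+1,\qquad\Omega=[-R,R]^n.$$

By Lemma 1, $\|x^*\|\le R-1$.

### 4.1. Formulation of the method

Write $\sigma(x,y)=\operatorname{sign}(x-y)$. We use this vector only under integrals in $y$, so ties can be ignored.

For each row, fix $j(i)\in N(i)$ and put $\rho_i(\sigma)=s_{i,j(i)}\sigma_{j(i)}$. For $e=\pm1$, define

$$C_i^e=(1-e\rho_i)\,Q_i.$$

We reduce all polynomials to multilinear form by $\sigma_j^2=1$. Then $C_i^e$ has degree at most $3$, and its absolute coefficients sum to at most $2K$. By (4),

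$$C_i^e\le2,\qquad\text{and}\qquad C_i^e(\sigma)>0\ \Longrightarrow\ e\,s_{ij}\sigma_j=-1\ \text{ for all }j\in N(i). \tag{5}$$

In particular, $C_i^e(\sigma(x,y))>0$ implies $eF_i(x)<eF_i(y)$. The sign of $F_i(x)$ therefore gives a cubic inequality on the position of $x^*$ relative to $x$.

For every $\alpha\subseteq\{1,\dots,n\}$ with $1\le|\alpha|\le3$, the method stores a probability density $\pi_\alpha$ on $[-R,R]^\alpha$. These densities need not be consistent with one another. With $\sigma^\alpha=\prod_{j\in\alpha}\sigma_j$, put

$$p_\alpha(x)=\int\sigma^\alpha(x,y)\,\pi_\alpha(y)\,dy,\qquad p_\emptyset=1.$$

For a polynomial $C=\sum_\alpha c_\alpha\sigma^\alpha$ of degree at most $3$, define its *estimate* $\widehat C(x)=\sum_\alpha c_\alpha p_\alpha(x)$. The estimate is linear in $C$ and continuous in $x$. We abbreviate

$$\Phi_i=\widehat{Q_i},\qquad\Psi_i=\widehat{\rho_iQ_i},\qquad\text{so that}\qquad\widehat{C_i^e}=\Phi_i-e\Psi_i.$$

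The parameters are

$$\gamma=\frac1{16K},\quad h=\frac{\gamma}{32K^2},\quad M=\frac4\gamma,\quad\theta=\frac1{8n\lambda^2},\quad\zeta=\frac{\varepsilon\theta^M}2,\quad T=\frac{24n^3}{h\gamma}\Big\lceil\log_2\frac R\zeta\Big\rceil. \tag{6}$$

**Method 1.** *Fix a row $i_0$. Set $\gamma_{i_0}=3/4$ and $\gamma_i=\gamma$ for $i\ne i_0$. Start from uniform densities and repeat the following steps $T$ times.*

1. *Find $x\in\Omega$ and indices satisfying one of these conditions:*
   - (A) $\widehat{P_f}(x)\ge\gamma$;
   - (B) $\Phi_i(x)-e\Psi_i(x)\ge\gamma$, *and $s_{ij}x_j=eR$ for some $j\in N(i)$;*
   - (C) $\Phi_i(x)-|\Psi_i(x)|\ge\gamma_i$.
2. *In case* (A), *set $C=P_f$. In case* (B), *set $C=C_i^e$. In case* (C), *compute $v$ with $|v-F_i(x)|\le\zeta/(4\lambda)$, and then:*
   - *if $i=i_0$ and $|v|\le\varepsilon/(2\lambda)$, record $x$ and set $C=Q_{i_0}$;*
   - *otherwise, choose $e=\pm1$ with $ev\ge0$ and set $C=C_i^e$.*
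3. *Write $C=\sum_\alpha c_\alpha\sigma^\alpha$. Multiply each $\pi_\alpha(y)$ by $1-hc_\alpha\sigma^\alpha(x,y)$ and normalize it.*

*For each $j\in N(i_0)$, return a median of the $j$-th components of the recorded points, counted with multiplicity.*

### 4.2. Convergence analysis

#### 4.2.1. Auxiliary lemmas

**Lemma 5.** *Step 1 can always be performed, and the $T$ iterations take time polynomial in $n,K,L$.*

**Proof.** We first show that one of the three conditions can be met with an extra margin $\gamma$. Let $\Pi$ be the componentwise projection onto $\Omega$, and let $\Psi=(\Psi_1,\dots,\Psi_n)$. The map

$$z\mapsto\Pi z-S^{-1}\Psi(\Pi z)$$

is continuous and bounded, so it has a fixed point $z$ by Brouwer's theorem. For $x=\Pi z$, we get $S(z-x)=-\Psi(x)$. If $\Psi_i(x)\ne0$ and $e=-\operatorname{sign}\Psi_i(x)$, then $es_{ij}(z_j-x_j)>0$ for some $j$. For this $j$, we have $s_{ij}x_j=eR$.

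Multilinear representations are unique, so (4) gives

$$\sum_i\Phi_i(x)+\sum_f\widehat{P_f}(x)=1.$$

Since $1-2K\gamma=7/8\ge3/4+\gamma$, either some $\widehat{P_f}(x)\ge2\gamma$, or some $\Phi_i(x)\ge\gamma_i+\gamma$. The first alternative gives (A). The second gives (C) if $\Psi_i(x)=0$, and (B) otherwise. In each case the margin is at least $\gamma$.

We now find a suitable point without computing $z$. Inductively, the densities are constant on the cells of the product grid generated by $\pm R$ and the components of the earlier points. Divide each grid interval into $D=16K/\gamma$ equal parts. Each part has mass at most $1/D$ under every corresponding one-dimensional marginal.

Round $x$ to this finer grid, keeping the components equal to $\pm R$. Each $p_\alpha$ changes by at most $6/D$. Rounding the values of $p_\alpha$ to multiples of $1/D$ adds an error of at most $1/D$. The quantity tested in Step 1 thus changes by at most $14K/D$. Hence, at some grid point, its rounded value exceeds the threshold by at least $2K/D$. Conversely, any grid point with that excess satisfies the exact inequality.

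To search the grid, enumerate $f$, or $i$ and $e$. In the latter case, also enumerate the value of $x_{j(i)}$ and, for (B), the boundary component. The rounded estimates are then sums of terms, each depending on a vertex or an edge of a graph of treewidth at most $6$. Their partial sums are multiples of $1/(4D)$ in $[-K,K]$.

Use dynamic programming on a tree decomposition [25]. For each assignment of grid values to a bag, store all attainable partial sums of $\widehat{P_f}$, or all attainable pairs of partial sums of $(\Phi_i,\Psi_i)$, with one witness each. The tables have polynomial size, and the search finds the required point.

Finally, $T$ is polynomial in $n,K,L$. After $t$ iterations, each density has at most $(t+1)^3$ cells, whose endpoints are multiples of $D^{-t}$. Its unnormalized values are products of $t$ rationals with $O(\log 2K)$ bits each. All computations can therefore be done exactly in polynomial time. $\square$

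We compare the estimates with averages over points near $x^*$. Take $\tau$ from Lemma 3 for the row $i_0$. For $k=1,\dots,M$, let $r_k=\varepsilon\theta^k$, and let $Y_k$ be the cube with center $x^*+r_k\tau$ and half-side $\zeta$. Then $Y_k\subseteq\Omega$ and

$$r_k/2\le\tau_j(y_j-x_j^*)\le2r_k\qquad\text{for }y\in Y_k,\quad j=1,\dots,n. \tag{7}$$

Let $\nu$ be the average of the uniform distributions on these cubes. It is used only in the analysis. If iteration $t$ chooses $x$ and $C$, write

$$\widehat c_t=\widehat C(x),\qquad\bar c_t=\int C(\sigma(x,y))\,d\nu(y).$$

**Lemma 6.** *We have $\sum_{t=1}^T(\widehat c_t-\bar c_t)\le\gamma T/4$.*

**Proof.** Let $\nu_\alpha$ be the marginal densities of $\nu$, and set

$$V=\sum_\alpha\int\nu_\alpha\ln(\nu_\alpha/\pi_\alpha)\ge0.$$

There are at most $n^3$ sets $\alpha$, and $\nu_\alpha\le(2\zeta)^{-|\alpha|}$. So initially $V\le3n^3\ln(R/\zeta)$.

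The normalizing constant in Step 3 is $1-hc_\alpha p_\alpha(x)$, and $|hc_\alpha|\le1/2$. For $|s|\le1/2$, we have $-s-s^2\le\ln(1-s)\le-s$. Therefore iteration $t$ increases $V$ by at most

$$h(\bar c_t-\widehat c_t)+h^2\sum_\alpha c_\alpha^2\le h(\bar c_t-\widehat c_t)+4K^2h^2.$$

Summing over $t$ and using (6), we obtain

$$\sum_t(\widehat c_t-\bar c_t)\le\frac{3n^3\ln(R/\zeta)}h+4K^2hT\le\frac{\gamma T}8+\frac{\gamma T}8.\qquad\square$$

Call a recorded point $x$ *accurate* if $|x_j-x_j^*|\le2\varepsilon$ for all $j\in N(i_0)$.

**Lemma 7.** *If iteration $t$ records no point, then $\bar c_t\le\gamma/2$. If it records a point, then $\bar c_t\le1$, and $\bar c_t\le0$ unless the point is accurate.*

**Proof.** In cases (A) and (B), $\bar c_t\le0$ by (4) and (5).

Consider case (C) with $i\ne i_0$, so that $eF_i(x)\ge-\zeta/(4\lambda)$. We claim that $C_i^e(\sigma(x,\cdot))$ takes positive values on at most one cube. Suppose that it does so on both $Y_k$ and $Y_l$, with $k<l$. Applying (5) and (7) to $Y_l$ gives

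$$es_{ij}(x_j-x_j^*)<2r_l\qquad\text{for all }j\in N(i).$$

Since $u_i(\tau)=0$, some $j_1\in N(i)$ has $es_{ij_1}\tau_{j_1}=-1$. Applying (5) and (7) to $Y_k$ gives

$$es_{ij_1}(x_{j_1}-x_{j_1}^*)<-r_k/2.$$

Every edge lies in a perfect matching, so a secant matrix yields

$$eF_i(x)\le-\frac{r_k}{2\lambda}+2n\lambda r_l\le-\frac{r_k}{4\lambda}<-\frac\zeta{4\lambda}.$$

This contradiction proves the claim. Hence $\bar c_t\le2/M=\gamma/2$.

It remains to consider case (C) with $i=i_0$. On the support of $\nu$, we have $\|y-x^*\|\le2\varepsilon\theta$, and so $|F_{i_0}(y)|\le\varepsilon/(4\lambda)$. If $x$ is not recorded, then $eF_{i_0}(x)>\varepsilon/(4\lambda)\ge eF_{i_0}(y)$, and (5) gives $\bar c_t\le0$.

If $x$ is recorded, then $C=Q_{i_0}\le u_{i_0}\le1$. Suppose that $\bar c_t>0$. For some $y$ in the support of $\nu$, the numbers $s_{i_0j}(x_j-y_j)$, $j\in N(i_0)$, then have one sign. For these $j$,

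$$|x_j-y_j|\le\lambda\,|F_{i_0}(x)-F_{i_0}(y)|\le\frac\varepsilon2+\frac\zeta4+\frac\varepsilon4\le\varepsilon.$$

Thus $x$ is accurate. $\square$

#### 4.2.2. Convergence and complexity

**Theorem 2.** *Under the assumptions of this section, Method 1 returns $x_j^*$ within $2\varepsilon$ for every $j\in N(i_0)$. Running it for all rows approximates $x^*$ within $2\varepsilon$, in time polynomial in $n,K,L$.*

**Proof.** Let $T_r$ points be recorded, of which $T_a$ are accurate. We have $\widehat c_t\ge3/4$ when a point is recorded, and $\widehat c_t\ge\gamma$ otherwise. By Lemmas 6 and 7,

$$\frac\gamma2(T-T_r)+\frac34T_r-T_a\le\frac\gamma4T.$$

Consequently,

$$T_a\ge\frac\gamma4T+\Big(\frac34-\frac\gamma2\Big)T_r>\frac{T_r}2.$$

So at least one point is recorded, and a strict majority of the recorded points are accurate. The medians therefore have the stated accuracy. Every column is adjacent to some row, and Lemma 5 gives the running time. $\square$

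## 5. General sign-nonsingular patterns

### 5.1. Reduction to braces

We now eliminate small subsystems so that the remaining system has the pattern of a brace.

**Lemma 8.** *Let $S$ be SNS and fully indecomposable, and let $F\in\mathcal F(S,\lambda)$. From $S$, one can find in polynomial time a central vertex set, called the core, and an SNS pattern $\bar S$ on the remaining vertices, with the following properties.*

(I) *Every block of the core has order less than $n/2$, and the graph of $\bar S$ is a brace.*

(II) *Given values $z$ of the non-core variables, let $\phi(z)$ solve the core equations for the core variables. Let $\bar F(z)$ consist of the non-core components of $F$ at $(z,\phi(z))$. Then $\bar F\in\mathcal F(\bar S,\Lambda)$.*

**Proof.** Call a vertex set $X$ a *row cluster* if it has one more row than columns and contains all neighbors of its columns. Define *column clusters* symmetrically. Single vertices are clusters. Every perfect matching has exactly one edge leaving each cluster.

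For a partition into clusters, let $\bar G$ be the graph obtained by contracting each of them. An edge between clusters joins a row of a row cluster to a column of a column cluster. Hence $\bar G$ is bipartite. Perfect matchings project to perfect matchings, so $\bar G$ is fully indecomposable.

Start with single vertices. If $\bar G$ has $\bar n$ rows and is not a brace, it has a set $I$ of rows with $1\le|I|\le\bar n-2$ and $|N(I)|=|I|+1$. Such a set is found by testing Hall's condition after deleting two rows and two columns in all possible ways.

Both $I\cup N(I)$ and its complement are clusters of $\bar G$ with at least three vertices. Each expands to a cluster of the original graph. Merge the one containing at most $n$ original vertices, and repeat. We end with a brace $\bar G$ and clusters of at most $n$ vertices each.

Fix a perfect matching. The *port* of a cluster $X$ is its vertex matched outside $X$. Let $X^\circ$ be $X$ without its port, and let the core be the union of the sets $X^\circ$. These sets and their union are central. The core pattern is block triangular, with the column clusters first and the row clusters second. Each $X^\circ$ has order $(|X|-1)/2<n/2$. This proves (I), once $\bar S$ is shown to have graph $\bar G$. Lemma 1 shows that $\phi$ is well defined.

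Let $J$ be any matrix with pattern $S$ and nonzero entries of magnitude in $[1/\lambda,\lambda]$. Write $J[X]$ for its submatrix on a vertex set $X$. For a column cluster $Y$, let $v_Y$ be the right null vector of $J[Y]$ with port entry $1$. For a row cluster $X$, let $g_X$ be the left null vector of $J[X]$ with port entry $1$. Define

$$\bar J_{XY}=\sum_{\text{edges }ij:\ i\in X,\ j\in Y}t_{ij},\qquad t_{ij}=g_X(i)\,J_{ij}\,v_Y(j).$$

Suppose that $J$ is a secant matrix between $(z,\phi(z))$ and $(z',\phi(z'))$. On the columns of $Y$, the difference of these points is $(z_Y-z'_Y)v_Y$. Combining the rows of $X$ with the coefficients $g_X$ then gives

$$\bar F(z)-\bar F(z')=\bar J(z-z'). \tag{8}$$

Consider an edge $ij$ between $X$ and $Y$. It lies in a perfect matching, so $X-i$ and $Y-j$ are central. By Cramer's rule,

$$g_X(i)=\pm\frac{\det J[X-i]}{\det J[X^\circ]},\qquad v_Y(j)=\pm\frac{\det J[Y-j]}{\det J[Y^\circ]},$$

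where the signs $\pm$ depend only on positions. All four submatrices have SNS patterns, with empty determinants equal to $1$. Hence the sign of $t_{ij}$ depends only on $S$. Such a determinant of order $k$ has magnitude in $[\lambda^{-k},(n\lambda)^k]$, so

$$\lambda^{-1}(n\lambda^2)^{-(n-1)}\le|t_{ij}|\le\lambda(n\lambda^2)^{n-1}. \tag{9}$$

Replace each port row by its $g_X$-combination and each port column by its $v_Y$-combination. This preserves the determinant. The resulting matrix is block triangular, with the cores of the column clusters first, then $\bar J$, then the cores of the row clusters. Therefore

$$\det J=\pm\det\bar J\prod_{\text{clusters }X}\det J[X^\circ], \tag{10}$$

with a fixed sign. This identity remains valid if some entries between clusters are set to zero.

Choose a perfect matching of $\bar G$ and one original edge for each of its edges. Set all other entries of $J$ between clusters to zero. This does not change the vectors $g_X,v_Y$ or the product in (10). The chosen edges extend to a perfect matching inside the clusters, so the determinant still has the sign of $\det S$. By (10), the permutation sign of the chosen matching times $\prod t_{ij}$ has a sign independent of all the choices.

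Every edge of $\bar G$ lies in a perfect matching. Varying one chosen edge therefore shows that all summands of an entry $\bar J_{XY}$ have the same sign. Varying the matching shows that the pattern $\bar S$ of $\bar J$ is SNS. This pattern has graph $\bar G$ and can be computed by taking $J=S$. By (9), the nonzero entries of $\bar J$ have magnitude in $[1/\Lambda,\Lambda]$. Together with (8), this proves (II). $\square$

### 5.2. Main results

**Theorem 3.** *Let $S$ be an SNS pattern of order $n\ge2$, let $F\in\mathcal F(S,\lambda)$, and suppose that $\lambda,\|F(0)\|,1/\varepsilon\le2^L$. Given $S$, $L$ and an oracle for $F$, a deterministic algorithm approximates the zero of $F$ within $\varepsilon$ in time*

$$(nL)^{O(\log n)}.$$

*If the graph of every block of $S$ is planar or a brace, the time is $(nL)^{O(1)}$. In both cases, all oracle arguments and tolerances have $(nL)^{O(1)}$ bits.*

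**Proof.** We may take $\lambda=b=1/\varepsilon=2^L$, where $b$ denotes the bound on $\|F(0)\|$.

Solve the blocks in triangular order, substituting the values already computed. Approximate the zero of each block within $\varepsilon/(n\lambda\Lambda)$. The final residual is then at most $\varepsilon/\Lambda$, and (2) gives the required accuracy. By (2) for the leading blocks, all substituted values are bounded by $\Lambda(b+1)$. Hence each block map has norm at most $b+n\lambda\Lambda(b+1)$ at the origin.

If a block is planar or a brace, Theorems 1 and 2 solve it in polynomial time. This proves the polynomial case.

For any other block, apply Lemma 8, and solve $\bar F(z)=0$ by Theorems 1 and 2. To evaluate $\bar F(z)$ within a tolerance $\delta$, compute $\phi(z)$ within $\delta/(2n\lambda)$ by a recursive call, and then evaluate $F$ within $\delta/2$. With $b$ now denoting the bound for this block, Lemma 1 gives

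$$\|\phi(z)\|\le\Lambda(b+n\lambda\|z\|),\qquad\|\phi(z)-\phi(z')\|\le n\lambda\Lambda\|z-z'\|. \tag{11}$$

It thus suffices to approximate the zero of $\bar F$ to the accuracy required for the block divided by $2n\lambda\Lambda$. One more recursive call then recovers the core variables.

The largest block order is at least halved at each level, so there are $O(\log n)$ levels. It remains to control the precision. Every recursive call is made on a subsystem of the original $F$, with some variables fixed. Its slope bound is therefore still $\lambda$. The larger bound $\Lambda$ is used only within Method 1 and is not passed down.

Method 1 queries points of norm at most $R$, with tolerance $\zeta$ divided by four times its slope bound. Since $K=n^{O(1)}$, (6) and (11) show that one level multiplies $b$ and $1/\varepsilon$ by at most $(n\lambda)^{n^{O(1)}}$. Their logarithms grow additively and remain at most $n^{O(1)}L$ throughout.

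Each call thus performs $(nL)^{O(1)}$ operations and makes $(nL)^{O(1)}$ recursive calls. Each component of an oracle argument is produced at a single level and has $(nL)^{O(1)}$ bits. The theorem follows. $\square$

**Theorem 4.** *Let $A,B,q$ and $w\ge0$ be rational, with $n\ge2$, and let $\{A,B\}$ have the qualitative column $\mathcal W$-property. For $\varepsilon\in(0,1)$, let $L$ be the bit length of the data plus $\lceil\log_2(1/\varepsilon)\rceil$. Then:*

(I) *the solution of (1) can be approximated within $\varepsilon$ in $(nL)^{O(\log n)}$ bit operations;*

(II) *if the graph of every block of $|A|+|B|$ is planar or a brace, $(nL)^{O(1)}$ bit operations suffice;*

(III) *if $w=0$, the exact solution can be computed within the same bounds.*

**Proof.** Clear the denominators of $A,B,q$ and use the notation of Lemma 2. Choose $\delta=2^{-(nL)^{O(1)}}$ with $8\delta n^2U^3H^2\le\varepsilon/8$. The map $F^\delta$ can be evaluated in time polynomial in $L$ and the number of requested bits. By Theorem 3, we can find $x$ within $\varepsilon/8$ of $x^\delta$, and hence within $\varepsilon/4$ of $x^0$. The maps $m(x)\pm x$ are 2-Lipschitz. Evaluating them within $\varepsilon/2$ proves (I) and (II).

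If $w=0$, the nonzero components of the solution are obtained, up to sign, from a linear system whose matrix is a column representative. Their denominators are therefore at most $H$. An approximation with error less than $1/(2H^2)$ determines them by continued fractions. This proves (III). $\square$

### 5.3. Two special cases: the WLCP and feedback networks

For $B=I$, the representative determinants are the principal minors of $A$. Theorem 4 then takes the following form.

**Corollary 1.** *Let $A$ have a positive diagonal and an SNS pattern. For rational data, every WLCP with matrix $A$ can be solved within $\varepsilon$, and every LCP with matrix $A$ can be solved exactly, in time $(nL)^{O(\log n)}$. The time is polynomial if the graph of every block of $A$ is planar or a brace.*

**Proof.** The diagonal term of $\det A$ is positive, so all its nonzero terms are positive. Every nonzero term of a principal minor extends to one of them by positive diagonal entries. Hence $\{A,I\}$ has the qualitative column $\mathcal W$-property. $\square$

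The hypothesis on $A$ can be tested in polynomial time [18].

Next, let $f:[0,1]^n\to[0,1]^n$ be described by a signed digraph. A positive arc $j\to i$ means that $f_i$ is non-decreasing in $x_j$, and a negative arc means that it is non-increasing. If there is no arc, $f_i$ does not depend on $x_j$. The absence of positive cycles is the classical condition that rules out multiple nondegenerate equilibria [26]. It also allows an approximate equilibrium to be computed.

**Corollary 2.** *Suppose that the signed digraph of $f$ is given and has no positive directed cycle, loops included. Let $f$ be $2^L$-Lipschitz, and let $2^{-L}\le\varepsilon<1$. Given an oracle for $f$, a point with $\|x-f(x)\|\le\varepsilon$ can be found in time $(nL)^{O(\log n)}$, for $n\ge2$.*

**Proof.** Set $s_{ii}=1$. For $i\ne j$, let $s_{ij}$ be minus the sign of the arc $j\to i$, or zero if there is none. A directed cycle of length $k\ge2$ has product $(-1)^{k-1}$ in $S$, so $S$ is SNS.

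Let $\Pi$ be the projection onto $[0,1]^n$, and let $\delta=\varepsilon/(4n)$. The map

$$F(x)=x-f(\Pi x)+\delta Sx$$

belongs to $\mathcal F(S,4n2^L)$. Its zero satisfies $\|x^*\|\le1+\delta n\|x^*\|$, so $\|x^*\|\le2$. Hence $\|\Pi x^*-f(\Pi x^*)\|\le2\delta n=\varepsilon/2$. Approximate $x^*$ within $\varepsilon2^{-L-2}$ by Theorem 3, and project the result onto the cube. $\square$

## 6. Conclusions

We have shown that a WHLCP with rational data can be solved in quasi-polynomial time whenever its column $\mathcal W$-property follows from the signs of the entries. The time is polynomial when the blocks are planar or braces. The proof uses only the signs and bounds of the slopes of the modulus-based map, so it also covers general nonlinear systems with a sign-nonsingular pattern.

The results are theoretical. The polynomials in the bounds have high degree, and we make no claim about practical speed relative to the iterations of [3]. We have not obtained a polynomial bound for all SNS patterns: the logarithm in the exponent comes from the nested eliminations of Section 5.1. Our analysis also does not cover pairs whose column $\mathcal W$-property depends on the magnitudes of their entries.

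## References

[1] F.A. Potra, Weighted complementarity problems – a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012) 1634–1654.

[2] X. Chi, M.S. Gowda, J. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, J. Glob. Optim. 73 (2019) 153–169.

[3] F. Mezzadri, A modulus-based framework for weighted horizontal linear complementarity problems, Appl. Math. Comput. 495 (2025) 129313.

[4] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Springer, Berlin, 1991.

[5] F.A. Potra, Sufficient weighted complementarity problems, Comput. Optim. Appl. 64 (2016) 467–488.

[6] E. de Klerk, M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, Math. Program. 129 (2011) 383–402.

[7] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

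[8] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[9] J.-S. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, Math. Program. Stud. 25 (1985) 13–27.

[10] B. Gärtner, M. Sprecher, A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, Oper. Res. Lett. 40 (2012) 484–486.

[11] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, SIAM, Philadelphia, 2009.

[12] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, in: Proc. 56th ACM Symposium on Theory of Computing, 2024.

[13] C. Daskalakis, G. Farina, B.H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863, 2026.

[14] A. Soleymani, G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122, 2026.

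[15] J. Fearnley, How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time, arXiv:2612.02217, 2026.

[16] N. Kakimura, Sign-solvable linear complementarity problems, Linear Algebra Appl. 429 (2008) 606–616.

[17] P.W. Kasteleyn, Graph theory and crystal physics, in: F. Harary (Ed.), Graph Theory and Theoretical Physics, Academic Press, London, 1967, pp. 43–110.

[18] N. Robertson, P.D. Seymour, R. Thomas, Permanents, Pfaffian orientations, and even directed circuits, Ann. Math. 150 (1999) 929–975.

[19] W. McCuaig, Pólya's permanent problem, Electron. J. Comb. 11 (2004) R79.

[20] L. Lovász, Matching structure and the matching lattice, J. Comb. Theory, Ser. B 43 (1987) 187–222.

[21] S.J. Gortler, C. Gotsman, D. Thurston, Discrete one-forms on meshes and applications to 3D mesh parameterization, Comput. Aided Geom. Des. 23 (2006) 83–112.

[22] S. Arora, E. Hazan, S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory Comput. 8 (2012) 121–164.

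[23] R. Sznajder, M.S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, Linear Algebra Appl. 223–224 (1995) 695–715.

[24] R.A. Brualdi, B.L. Shader, Matrices of Sign-Solvable Linear Systems, Cambridge University Press, 1995.

[25] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305–1317.

[26] C. Soulé, Graphic requirements for multistationarity, ComPlexUs 1 (2003) 123–133.
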